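# Lossy compression using a parity tree with two hidden units: the exact range of Shannon optimality for incoherent input vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression of unbiased Boolean messages is studied for the tree-like parity machine with two sign units, under optimal encoding. For independent Gaussian input vectors, Mimura and Okada found that the replica symmetric solution attaining the Shannon bound is unstable at distortions $D\gtrsim0.126$. We prove that random tight frames attain the bound for every $D\le D_*\approx0.273$. This lowers the smallest rate at which the bound is attained from about $0.454$ to about $0.154$. We also prove that for $D_*<D<1/2$ no incoherent choice of input vectors, random or deterministic, attains the bound. Here incoherent means that the unit input vectors have vanishing components and vanishing mutual overlaps, and form matrices of bounded norm.

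## I. INTRODUCTION

Statistical mechanics has suggested several lossy compression codes whose predicted performance equals the rate distortion function [1]. Among them are codes based on sparse matrices [2] and on a nonmonotonic perceptron [3]. Mimura and Okada [4] proposed decoding by a tree-like parity machine (parity tree) with $K$ sign units and Gaussian input vectors. Their replica symmetric solution attains the Shannon bound for $K\ge2$. For the smallest such tree, $K=2$, it has an Almeida–Thouless (AT) instability when $D\gtrsim0.126$.

At the replica level, the instability is removed by a third hidden unit [4] or by nonmonotonic units [5]. Both remedies change the network. The input vectors, however, are also chosen by the designer of the code. Tight frames are known to be optimal spreading sequences [6], and perceptrons with orthogonal patterns have been analyzed by the replica method [7]. It is therefore natural to ask how much of the unstable range can be recovered with the network unchanged.

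We answer this question for incoherent input vectors, which are defined in Sec. III. Within this class, the Shannon bound can be attained at a distortion $D<1/2$ if and only if $D\le D_*\approx0.273$. Random tight frames attain it on the whole of this range. The converse holds for each individual design, so it allows inhomogeneous inputs and any dependence between the two hidden units. Neither proof uses replicas.

The construction is analyzed by the second moment method, which was applied to symmetric perceptrons in [8]. The converse starts from a test channel, as does the bound of [9] for individual sparse codes. It then uses a nonbacktracking estimator of Kesten–Stigum type [10,11], and an inequality for frames that plays the role of the Moore bound for irregular graphs [12]. Our diagram expansion follows ideas from the theory of graph sums and cactus diagrams [13,14], and from universality results for message passing [15].

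## II. LOSSY COMPRESSION

The message $y$ is uniform on $\{\pm1\}^M$. A decoder maps a codeword $s\in\{\pm1\}^N$ to a reproduced message $\hat y(s)\in\{\pm1\}^M$. The rate is $N/M$. The encoder minimizes the Hamming distance $d$, so the distortion of the code is
$$\bar D=\frac1M\,\mathbb E_y\min_s d(y,\hat y(s)).$$
Throughout, $0\le D<1/2$, $m=1-2D$, and
$$I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.\tag{1}$$
The rate distortion function is $R(D)=1-h_2(D)=I(m)/\ln2$, where $h_2$ is the binary entropy function. A sequence of codes *attains the Shannon bound at $D$* if $N/M\to R(D)$ and $\bar D\to D$.

The entropy of a random variable, in nats, is denoted by $\mathsf H$. Products and inequalities of vectors are componentwise, and a dot denotes the inner product.

## III. COMPRESSION USING A PARITY TREE WITH DESIGNED INPUT VECTORS

Let $N=2n$ and $s=(s_1,s_2)$ with $s_l\in\{\pm1\}^n$. The decoder of [4] for $K=2$ is
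$$\hat y^\mu(s)=\tau_1^\mu\tau_2^\mu,\qquad \tau_l^\mu=\operatorname{sgn}(x_l^\mu\cdot s_l).\tag{2}$$
The lengths of the input vectors $x_l^\mu\in\mathbb R^n$ do not affect (2), so we normalize them to one. Let $X_l$ be the $M\times n$ matrix with rows $x_l^\mu$.

A *design* is a sequence of pairs $(X_1,X_2)$ with $M\to\infty$. It is *incoherent*, with norm bound $L$, if
$$\max_{l,\mu,i}|x^\mu_{l,i}|\to0,\qquad \max_{l,\ \mu\ne\nu}|x_l^\mu\cdot x_l^\nu|\to0,\qquad \|X_l\|\le L,\tag{3}$$
where $\|\cdot\|$ is the operator norm.

The *Gaussian design* is that of [4]. For the *random tight frame design*, draw two independent $M\times n$ matrices uniformly among those with orthonormal columns, and normalize their rows. At any fixed rate in $(0,1]$, both designs are almost surely incoherent. Indeed, standard concentration bounds show that their components and overlaps are $O(\sqrt{\ln M/M})$, and that their rows have asymptotically equal lengths before normalization.

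## IV. ANALYTICAL EVALUATION

Put
$$\theta=\frac4{\pi^2}(1-2D)^2 .$$
The AT stability condition of [4] reads $\theta\cdot(2/R)<1$. We show that the best incoherent design replaces it by
$$\theta\left(\frac2{R(D)}-1\right)\le1.\tag{4}$$
The factors $2/R$ and $2/R-1$ are the limits of $\sum_{\nu\ne\mu}(x_l^\mu\cdot x_l^\nu)^2$ in the two designs above.

The left side of (4) equals $\frac4{\pi^2}\left[2m^2\ln2/I(m)-m^2\right]$. By (1), it increases strictly with $D$, from $4/\pi^2$ to $16\ln2/\pi^2>1$. Hence (4) is equivalent to $D\le D_*$, where $D_*$ is the unique point of equality. Numerically, $D_*\approx0.273$ and $R(D_*)\approx0.154$.

### A. Random tight frames

**Theorem 1.** *Let $0\le D\le D_*$ and $n=\lceil MR(D)/2\rceil$. For large $M$, with probability at least $1-1/M$, the random tight frame design satisfies*
$$\bar D\le D+C\sqrt{\ln M/M},$$
*where $C$ is an absolute constant.*

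The proof compares a tight frame with Gaussian inputs at a shifted overlap. Below, $C$ denotes absolute constants that may change from line to line. For $|q|\le1$ and $|\delta|\le1/2$, define
$$r=\frac{q-\delta}{1-q\delta},\qquad t(r)=\frac2\pi\arcsin r .\tag{5}$$

**Lemma 1.** *Let $s_l\cdot s_l'=nq$ and $|\delta|\le1/2$. In the random tight frame design, every $a\in\{\pm1\}^M$ satisfies*
$$\mathbb P\big[\tau_l(s_l)\tau_l(s_l')=a\big]\le M^C(1-\delta^2)^{-M/2}\prod_{\mu}\frac{1+t(r)a^\mu}2 .$$

For $0\le\xi\le1$, define
$$J_m(\xi)=\sup_{\lambda\ge0}\big[2\lambda m-\ln(\cosh^2\lambda+\xi\sinh^2\lambda)\big],\qquad G_m(\xi)=2I(m)-J_m(\xi).$$

**Lemma 2.** *If $D\le D_*$, then for every $q\in[-1,1]$ there is a $\delta$ with $|\delta|\le1/2$ such that*
$$-\ln(1-\delta^2)+G_m\big(t(r)^2\big)\le R(D)\,I(q).\tag{6}$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Let $B=\{e\in\{\pm1\}^M:\sum_\mu e^\mu\ge mM\}$ and $p=2^{-M}|B|$. Stirling's formula gives $p\ge M^{-C}e^{-MI(m)}$. Let $\mathcal N(y)$ be the number of codewords with $y\hat y(s)\in B$, that is, with $d(y,\hat y(s))\le MD$. For every choice of inputs, $\mathbb E_y\mathcal N=2^Np$.

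Fix two codewords $s,s'$ with block overlaps $q_1,q_2$, and take $\delta_1,\delta_2$ from Lemma 2. The vector $e=y\hat y(s)$ is uniform and independent of the inputs. The vector $e'=y\hat y(s')$ equals $ea_1a_2$, where $a_l=\tau_l(s_l)\tau_l(s'_l)$. At the cost of the prefactors in Lemma 1, we may therefore treat the pairs $(e^\mu,e'^\mu)$ as independent, with uniform marginals and correlation $t(r_1)t(r_2)$.

Let $\Pi(\xi)$ be the probability that $e,e'\in B$ when this correlation is $\xi$. In terms of the Fourier coefficients of the indicator of $B$,
$$\Pi(\xi)=\sum_{T\subseteq\{1,\dots,M\}}\xi^{|T|}\,\widehat{1_B}(T)^2 .$$
The Cauchy–Schwarz inequality gives $\Pi(t_1t_2)\le\sqrt{\Pi(t_1^2)\Pi(t_2^2)}$. Chernoff's bound gives $\Pi(\xi)\le e^{-MJ_m(\xi)}$ for $\xi\ge0$. Consequently,
$$\frac{\mathbb P[e,e'\in B]}{p^2}\le M^C\prod_{l=1}^2\exp\Big\{\frac M2\big[-\ln(1-\delta_l^2)+G_m(t(r_l)^2)\big]\Big\}\le M^Ce^{nI(q_1)+nI(q_2)}.$$
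There are $(n+1)^2$ possible values of $(q_1,q_2)$. The fraction of pairs with a given value is at most $e^{-nI(q_1)-nI(q_2)}$. Thus $\mathbb E\mathcal N^2\le M^C(2^Np)^2$.

By Markov's inequality, with probability at least $1-1/M$ over the inputs,
$$\mathbb P_y[\mathcal N>0]\ge\frac{(\mathbb E_y\mathcal N)^2}{\mathbb E_y\mathcal N^2}\ge M^{-C-1}.$$
The function $\min_sd(y,\hat y(s))$ changes by at most one when a bit of $y$ changes. If $\bar D>D$, the bounded differences inequality gives $\mathbb P_y[\mathcal N>0]\le e^{-2M(\bar D-D)^2}$. Comparing the two bounds proves the theorem. ∎

### B. Arbitrary incoherent input vectors

**Theorem 2.** *Let $D_*<D<1/2$ and $L\ge1$. There is a $\Delta=\Delta(D,L)>0$ such that every incoherent design with norm bound $L$ and $N/M\to R(D)$ satisfies*
$$\liminf\bar D\ge D+\Delta .$$

The proof is given in the next section. Together, the two theorems determine the range exactly.

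**Corollary.** *For $0\le D<1/2$, some incoherent design makes the decoder (2) attain the Shannon bound at $D$ if and only if $D\le D_*$.*

## V. DISTRIBUTION OF REPRODUCED MESSAGES

Let $0<D<1/2$, and fix the input vectors. Let $S$ be a uniform codeword, and let $Z^\mu$ be independent signs with mean $m$. We consider the noisy reproduced message
$$Y=Z\,\hat y(S).$$
For an optimal incoherent code, $Y$ must have almost full entropy.

**Lemma 3.** *If an incoherent design has $N/M\to R(D)$ and $\limsup\bar D\le D$, then $\mathsf H(Y)=M\ln2-o(M)$.*

*Proof.* Let $s^*$ be the codeword chosen for a uniform message $y$, and put $z^*=y\hat y(s^*)$. The pair $(s^*,z^*)$ and the message $y$ determine each other, so the pair has entropy $M\ln2$. Its relative entropy with respect to the law of $(S,Z)$ is therefore
$$(N-M)\ln2-M\big[\bar D\ln D+(1-\bar D)\ln(1-D)\big]=o(M).$$
Marton's inequality [16] states that a law with relative entropy $\mathcal K$ from a product law on $k$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{k\mathcal K/2}$. We may thus couple $(s^*,z^*)$ to $(S,Z)$ with $o(M)$ expected disagreements.

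The norm bound gives $\mathbb E|X_l(s_l^*-S_l)|^2=o(M)$. The first condition in (3) and the Berry–Esseen theorem give $\mathbb P[|x_l^\mu\cdot S_l|\le\eta]\le\eta+o(1)$, uniformly in $\mu$. A hidden unit can differ between $s^*$ and $S$ only if its field at $S$ is within $\eta$ of zero, or if the field moves by at least $\eta$. Since $\eta>0$ is arbitrary, $\mathbb E\,d(y,Y)=o(M)$. Hence $\mathsf H(y\mid Y)=o(M)$, which proves the lemma. ∎

Write $\bar l=3-l$ and
$$A_l=X_l\,{}^tX_l-\mathrm{Id},\qquad (T_l)_{\mu\nu}=(A_l)_{\mu\nu}^2 .$$
Both matrices have zero diagonal. Given $Y^\nu$, knowledge of $\tau_{\bar l}^\nu$ gives knowledge of $\tau_l^\nu$, and hence of the correlated signs $\tau_l^\mu$. The matrix $T_l$ measures this transfer.

An inhomogeneous design might try to suppress the transfer by making $T_1$ large only where $T_2$ is small. The next lemma excludes this. It holds for arbitrary unit vectors (see Appendix B).

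**Lemma 4.** *Let $N/M\le R_0<R_1<1$ and $0<\Lambda<2/R_1-1$. There are vectors $w_1,w_2\in[0,1]^M$ with*
$$T_1w_2\ge\Lambda w_1,\qquad T_2w_1\ge\Lambda w_2,\qquad w_1\cdot w_2\ge c_0M,\tag{7}$$
*where $c_0=(1-R_0/R_1)(1-R_1)/2$.*

When $\theta\Lambda>1$, an arbitrarily small amount of information about the hidden units is amplified until it predicts unobserved bits of $Y$ (see Appendix C).

**Lemma 5.** *Let the design be incoherent. Suppose that for all large $M$ there are $w_1,w_2\in[0,1]^M$ satisfying (7), with constants $c_0>0$ and $\Lambda>1/\theta$. Then $\limsup\mathsf H(Y)/M<\ln2$.*

*Proof of Theorem 2.* If no such $\Delta$ existed, a diagonal sequence would give an incoherent design with $N/M\to R(D)$ and $\limsup\bar D\le D$. Since (4) fails, we can choose $R(D)<R_0<R_1<1$ and $1/\theta<\Lambda<2/R_1-1$. Lemmas 4 and 5 then contradict Lemma 3. ∎

For the Gaussian design, the row sums of $T_l$ almost surely tend uniformly to $2/R$. Then (7) holds with all weights equal to one, for any $\Lambda<2/R$. Lemmas 3 and 5 show that this design misses the Shannon bound throughout the unstable range found in [4]. The improvement in Theorem 1 is therefore strict.

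## VI. CONCLUSION

For the parity tree with two sign units, the loss between $D\approx0.126$ and $D_*\approx0.273$ is caused by the Gaussian choice of input vectors, and random tight frames remove it. Beyond $D_*$, every incoherent design has a positive loss. In terms of the AT line $R_{AT}=8(1-2D)^2/\pi^2$ of [4], the exact condition for incoherent designs is
$$R(D)\ge \frac{R_{AT}}{1+R_{AT}/2}.$$

Theorem 1 concerns the optimal encoder and gives no efficient algorithm. Theorem 2 does not cover biased hidden units or input vectors that violate (3), such as sparse ones. Whether these can attain the Shannon bound beyond $D_*$ is left open.

## APPENDIX A: EVALUATION OF THE SECOND MOMENT

### 1. Proof of Lemma 1

If $|q|=1$, then $r=q$ and the two laws are the same point mass. Suppose that $|q|<1$. Before row normalization, the two field vectors are distributed, up to a common factor, as
$$\sqrt{\tfrac{1+q}2}\,W_1\pm\sqrt{\tfrac{1-q}2}\,W_2,\tag{A1}$$
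where $(W_1,W_2)$ is a uniform orthonormal pair in $\mathbb R^M$.

For $j+k\le M$, a $j\times k$ corner $U$ of a uniform orthogonal $M\times M$ matrix has density proportional to $\det(\mathrm{Id}-{}^tUU)^{(M-j-k-1)/2}$ on $\{\|U\|\le1\}$ [17]. Taking $j=M-3$ and $k=2$, we see that the first $j$ rows of $(W_1,W_2)$ are uniform on this set.

Let $\Omega_j$ be the volume of the unit ball of $\mathbb R^j$. Given the first column $U_1$, the second ranges over an ellipsoid of volume $\Omega_j\sqrt{1-|U_1|^2}$. The set therefore has volume
$$\tfrac12\Omega_j\Omega_{j+1}=\frac{(2\pi)^{M-3}}{(M-2)!}.$$

Compare this uniform law with independent centered Gaussian entries, of variance $1/[M(1+\delta)]$ in the first column and $1/[M(1-\delta)]$ in the second. On $\{\|U\|\le1\}$ their density is at least
$$(M/2\pi)^{M-3}(1-\delta^2)^{M/2}e^{-M}.$$
By Stirling's formula, the uniform density is at most $M^C(1-\delta^2)^{-M/2}$ times the Gaussian one.

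Under the Gaussian law, the two fields (A1) have correlation $r$ in each coordinate, so the product of their signs has mean $t(r)$. This proves the lemma with the product restricted to $\mu\le M-3$. Finally, $1-|t(r)|\ge1-|r|\ge(1-|q|)/3\ge2/(3n)$. Each of the three missing factors is therefore at least $1/(3M)$. ∎

### 2. Proof of Lemma 2

**Reduction to $D=D_*$.** For $0<m<1$, the maximizer $z=\tanh\lambda$ in $J_m(\xi)$ satisfies
$$m=\frac{(1+\xi)z}{1+\xi z^2},\qquad\text{that is,}\qquad\operatorname{artanh}m=\operatorname{artanh}z+\operatorname{artanh}(\xi z).$$
Since $\partial_mJ_m=2\operatorname{artanh}z$ and $I'(m)=\operatorname{artanh}m$,
$$\frac{\partial_mJ_m(\xi)}{I'(m)}=\frac2{1+\operatorname{artanh}(\xi z)/\operatorname{artanh}z}.$$
The ratio in the denominator is an average of the nonincreasing sequence $\xi^{2k+1}$, with weights proportional to $z^{2k+1}/(2k+1)$. It tends to $\xi$ as $z\to0$ and is nonincreasing in $z$. Thus $J_m(\xi)$ is a convex function of $I(m)$, vanishing at zero, with initial slope $2/(1+\xi)$. It follows that
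$$\frac{G_m(\xi)}{I(m)}\ \text{ is nonincreasing in }m,\qquad \frac{G_m(\xi)}{I(m)}\le\frac{2\xi}{1+\xi}.\tag{A2}$$
By continuity this includes $m=1$.

After division by $I(m)$, the left side of (6) is nonincreasing in $m$, and the right side does not depend on $m$. We may therefore assume $D=D_*$, and by symmetry $q\ge0$. Then
$$R(D)=2\kappa,\qquad\kappa=\frac\theta{1+\theta},\qquad\theta\le\frac1{12}.\tag{A3}$$
To check the last bound, consider the point $\theta=1/12$, where $m^2=\pi^2/48$. There (4) says $2I(m)\ge4\ln2/13=0.21327\ldots$. The first four terms of (1) give $2I(m)>0.21330$. So this point has $D\le D_*$, as required.

Next, $G_m(0)=0$, and $z\le m$ gives
$$G_m'(\xi)=\frac{z^2}{1+\xi z^2}=\frac{m^2(1+\xi z^2)}{(1+\xi)^2}\le\frac{m^2(1+\xi m^2)}{(1+\xi)^2}.$$
Integrating, and using $\ln(1+\xi)\le\xi(2+\xi)/[2(1+\xi)]$, we obtain
$$G_m(\xi)\le m^2\xi\,\frac{1+m^2\xi/2}{1+\xi}.\tag{A4}$$

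**The case $q^2\le3/4$.** We first show that
$$G_m(t(r)^2)\le\theta r^2(1+r^4/8)\qquad(0\le r\le\sqrt3/2).\tag{A5}$$
Write $r=\sin\alpha$ and $\omega=\alpha^2\le\pi^2/9<1.1$. The function $\alpha^2/\sin^2\alpha=1+\omega/3+\cdots$ has positive Taylor coefficients in $\omega$. Checking the endpoint $\alpha=\pi/3$ therefore gives
$$\omega/r^2\le1+\omega/3+\omega^2/12\le1+0.425\,\omega .$$
For $\xi=t(r)^2$ we have $m^2\xi=\theta\omega$ and $\xi\ge0.4\,\omega$. By (A3) and (A4),
$$\frac{G_m(\xi)}{\theta r^2}\le\frac{(1+\omega/3+\omega^2/12)(1+\omega/24)}{1+0.4\,\omega}\le1+\frac{0.08\,\omega^2}{1+0.4\,\omega}\le1+r^4\,\frac{0.08(1+0.425\,\omega)^2}{1+0.4\,\omega}.$$
The last fraction increases with $\omega$ and is below $0.12$ at $\omega=1.1$. This proves (A5).

For $q=0$ take $\delta=0$. Otherwise put $v=q^2$ and $\psi=(1-v)^2$, and choose $\delta=\kappa q(1-v)$. Then $\delta^2=\kappa^2v\psi$ and
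$$0\le r=q-\frac{\delta(1-v)}{1-q\delta}\le q(1-\kappa\psi).$$
We use $-\ln(1-\delta^2)\le\delta^2+\delta^4$ and (A5). The left side of (6), divided by $\kappa v$, is at most
$$\kappa\psi+\kappa^3v\psi^2+\frac{(1-\kappa\psi)^2}{1-\kappa}\Big(1+\frac{v^2}8\Big).\tag{A6}$$
Now
$$\kappa\psi+\frac{(1-\kappa\psi)^2}{1-\kappa}=1+\theta(1-\psi)(1-\kappa\psi),\qquad \kappa^3v\psi^2\le\theta\kappa\psi(1-\psi),$$
where the inequality uses $v\le1-\psi$. Since $1/(1-\kappa)\le13/12$, expression (A6) is at most
$$1+\frac{2v-v^2}{12}+\frac{13}{96}v^2=1+\frac v6+\frac{5v^2}{96}\le1+\frac v6+\frac{v^2}{15}\le\frac{2I(q)}v .$$
This is (6).

**The case $q^2\ge3/4$.** Choose $\delta=0$, and put $t=t(q)$ and $u=1-t\in[0,1/3]$. By (A2), it suffices to prove $2t^2/(1+t^2)\le I(q)/\ln2$. This is equivalent to
$$h_2\big(\sin^2(\pi u/4)\big)\le u\,\frac{1+t}{1+t^2}.$$
The bound $h_2(x)\le x\log_2(e/x)$ shows that the left side is at most $u\varphi(u)$, where
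$$\varphi(u)=\frac{\pi^2u}{16}\log_2\frac{16e}{\pi^2u^2}$$
is increasing on $(0,1/3]$. For $u\le1/4$, we have $\varphi(u)<0.95$ and $(1+t)/(1+t^2)\ge1$. For $1/4\le u\le1/3$, we have $\varphi(u)<1.10$ and $(1+t)/(1+t^2)\ge1.12$. ∎

## APPENDIX B: A LOWER BOUND ON THE TRANSFER BETWEEN HIDDEN UNITS

We prove Lemma 4. For $0<\eta<1$, Brouwer's theorem gives $w_1,w_2\in[\eta,1]^M$ with
$$w_l=\min\{1,\ \eta+T_lw_{\bar l}/\Lambda\}.\tag{B1}$$
Define
$$\Sigma_l=\sum_\nu w_{\bar l}^\nu\,x_l^\nu\,{}^tx_l^\nu,\qquad \ell_l^\mu=w_{\bar l}^\mu\;x_l^\mu\cdot\Sigma_l^+x_l^\mu>0,$$
where $\Sigma_l^+$ is the pseudoinverse. Then $\sum_\mu\ell_l^\mu=\operatorname{rank}\Sigma_l\le n$.

The unit vector $x=x_l^\mu$ lies in the range of $\Sigma_l$, so $(x\cdot\Sigma_lx)(x\cdot\Sigma_l^+x)\ge1$. Since $x\cdot\Sigma_lx=w_{\bar l}^\mu+(T_lw_{\bar l})^\mu$, this gives
$$(T_lw_{\bar l})^\mu\ge(1/\ell_l^\mu-1)\,w_{\bar l}^\mu.\tag{B2}$$

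By Markov's inequality, at least $(1-R_0/R_1)M$ indices satisfy $\ell_1^\mu+\ell_2^\mu\le R_1$. For such an index,
$$\Big(\frac1{\ell_1^\mu}-1\Big)\Big(\frac1{\ell_2^\mu}-1\Big)=1+\frac{1-\ell_1^\mu-\ell_2^\mu}{\ell_1^\mu\ell_2^\mu}\ge\Big(\frac2{R_1}-1\Big)^2>\Lambda^2 .$$
If both $w_1^\mu$ and $w_2^\mu$ were less than one, (B1) and (B2) would give $w_l^\mu\ge(1/\ell_l^\mu-1)w_{\bar l}^\mu/\Lambda$ for both $l$. Multiplying these two inequalities gives a contradiction. So one weight equals one. By (B1) and (B2), the other is at least
$$\min\{1,(1/R_1-1)/\Lambda\}\ge(1-R_1)/2 .$$

Thus $w_1\cdot w_2\ge c_0M$. Keeping $M$ fixed and letting $\eta\to0$ along a convergent subsequence gives (7). ∎

## APPENDIX C: INSTABILITY FOR INCOHERENT INPUT VECTORS

In this appendix, $u_l^\mu=x_l^\mu\cdot S_l$ and $\tau_l^\mu=\operatorname{sgn}u_l^\mu$. For a random vector $f\in\mathbb R^M$, write
$$\langle f\rangle=\frac1M\sum_\mu\mathbb Ef^\mu,\qquad\|f\|_p=\langle|f|^p\rangle^{1/p}.$$

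### 1. Proof of Lemma 5

Fix $\rho<1$ with $\rho\theta\Lambda>1$, and let $0<\epsilon<1$. Take independent Bernoulli variables $b^\mu$ of mean $\rho$ and $\zeta^\mu$ of mean $\epsilon$. The observed data are
$$\mathcal O=(b,\ \zeta,\ bY,\ \zeta\tau_1,\ \zeta\tau_2).$$
We will predict the unobserved bits of $Y$ with an accuracy that does not depend on $\epsilon$.

Put $c_l^\mu=w_l^\mu/(T_lw_{\bar l})^\mu$, with $c_l^\mu=0$ when $w_l^\mu=0$. By (7),
$$0\le c_l\le1/\Lambda<1,\qquad c_l\,(T_lw_{\bar l})=w_l.\tag{C1}$$
Define the following functions of $\mathcal O$:
$$f_l^{(0)}=\epsilon^{-1}w_l\,\zeta\tau_l,\qquad f_l^{(j+1)}=\frac{\pi}{2\rho m}\,c_l\,A_l\big(bYf_{\bar l}^{(j)}\big),\qquad F=f_1^{(k)}f_2^{(k)}.\tag{C2}$$
Define also deterministic vectors by $v_l^{(0)}=w_l^2/\epsilon$ and
$$v_l^{(j+1),\mu}=(c_l^\mu)^2\Big[\frac{(T_lv_{\bar l}^{(j)})^\mu}{\rho\theta}+\frac\pi2\sum_{\nu,\nu'}(A_l)_{\mu\nu}(A_l)_{\nu\nu'}(A_l)_{\nu'\mu}\,w_{\bar l}^\nu w_{\bar l}^{\nu'}\Big].\tag{C3}$$

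**Lemma 6.** *Fix $\epsilon$, $k\ge1$ and $\eta>0$. For all large $M$ there is a random vector $\tilde F$ with $\|F-\tilde F\|_1\le\eta$ and*
$$\langle(1-b)Y\tilde F\rangle\ge(1-\rho)m\,\frac{w_1\cdot w_2}M-\eta,\qquad\langle\tilde F^2\rangle\le\frac{v_1^{(k)}\cdot v_2^{(k)}}M+\eta .$$

Lemma 6 is proved in the remaining subsections. We first deduce Lemma 5 from it.

Since $\|A_l\|\le L^2$, the double sum in (C3) has absolute value at most $L^2(T_lw_{\bar l})^\mu$. By (C1) and induction, $|v_l^{(j)}|\le V_jw_l$, where
$$V_0=\frac1\epsilon,\qquad V_{j+1}=\frac{V_j}{\rho\theta\Lambda}+\frac{\pi L^2}2 .$$
This recursion is a contraction. Hence there is a $V\ge1$, independent of $\epsilon$, such that $V_k\le V$ for some $k=k(\epsilon)\ge1$.

Let $a=(1-\rho)mc_0$ and $\Gamma=16V^2/a$, and apply Lemma 6 with $\eta=a/8$. Then $\langle\tilde F^2\rangle\le2V^2$. Truncation to $[-\Gamma,\Gamma]$ is 1-Lipschitz and changes a number $x$ by at most $x^2/\Gamma$. The truncation $F_\Gamma$ of $F$ therefore satisfies $\langle(1-b)YF_\Gamma\rangle\ge a/2$. With $\bar Y=\mathbb E[Y\mid\mathcal O]$, the Cauchy–Schwarz inequality gives
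$$\langle(1-b)\bar Y^2\rangle\ge\gamma:=\frac{a^2}{4\Gamma^2}.$$

Given $b$ and $\zeta$, which are independent of $Y$, the remaining data have entropy at most $(\rho+2\epsilon)M\ln2$. A sign with mean $x$ has entropy at most $\ln2-x^2/2$. Thus
$$\frac{\mathsf H(Y)}M\le(\rho+2\epsilon)\ln2+\Big\langle(1-b)\big(\ln2-\tfrac12\bar Y^2\big)\Big\rangle\le\ln2+2\epsilon\ln2-\frac\gamma2 .$$
The constant $\gamma$ does not depend on $\epsilon$. Taking $\epsilon$ small proves Lemma 5. ∎

### 2. Diagram expansion

Take odd polynomials $P_0,\dots,P_{k+1}$, independent of $M$, and put $\tilde Y_j=ZP_j(u_1)P_j(u_2)$. Define $\tilde f$ and $\tilde F$ by (C2), with $P_0(u_l)$ in place of $\tau_l$ and with $\tilde Y_{j+1}$ in place of $Y$ in the formula for $f^{(j+1)}$. We study
$$Q_1=\langle(1-b)\tilde Y_{k+1}\tilde F\rangle,\qquad Q_2=\langle\tilde F^2\rangle,\qquad Q_3=\langle(\tilde f_l^{(j)})^4\rangle\quad(j\le k).$$

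Each $\tilde f_l^{(j),\mu}$ is a sum over walks of $j$ steps starting at the *root* $\mu$. The steps have alternating colors $l,\bar l,l,\dots$, and a step of color $l$ carries an entry of $A_l$. Group the terms of $Q_i$ according to which indices coincide, and call the distinct indices *row vertices*. The average over $b,\zeta,Z$ depends only on this pattern.

To average over $S_l$, expand the polynomials and apply the moment–cumulant formula. Odd cumulants vanish. The others contribute as follows.

- A covariance of two fields at the same row vertex equals one.
- A covariance at two different row vertices is an entry of $A_l$. We draw it as a *covariance edge* of color $l$.
- A cumulant of order $2p\ge4$ is a constant times $\sum_ix_{l,i}^{\mu_1}\cdots x_{l,i}^{\mu_{2p}}$. We draw a new *column vertex* $i$, joined to the row vertices by $2p$ edges of color $l$ that carry $X_l$.

A step from a vertex to itself gives zero. Hence $MQ_i$ is a finite linear combination, with coefficients independent of $M$, of sums attached to connected loopless multigraphs. We call these *diagrams*. The sum runs over labelings that are injective on row vertices. The summand is the product of the edge entries and of vertex weights in $[0,1]$, which come from $c_l$ and $w_l$.

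Every vertex has even degree in each color. Indeed, at each row vertex the number of steps of color $l$ has the same parity as the number of odd polynomials evaluated at $u_l$. In particular, every edge cut has even size.

Call two vertices *equivalent* if no cut of two edges separates them. By Menger's theorem, distinct equivalent vertices are joined by four edge-disjoint paths. Call a diagram *negligible* if the two ends of some edge are equivalent.

**Claim.** *Every diagram has sum $O(M)$, and every negligible diagram has sum $o(M)$.*

*Proof.* First drop injectivity, and pad $X_l$ with zeros to make it square. (The padded size is $O(M)$, because we may assume $N\le M$, as in every application above.) Follow an Euler circuit, giving each visit to a vertex its own index. Enforce each required equality of indices by $1\{\mu=\nu\}=\mathbb E\sigma_\mu\sigma_\nu$, using a new vector $\sigma$ of independent uniform signs each time. The sum becomes the expected trace of a product of edge matrices and diagonal contractions. By (3), it is $O(M)$.

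Now let an edge have equivalent ends. Choose three further edge-disjoint paths between these ends. The remaining edges form a graph with even degrees, and its Euler circuits can be spliced into the three paths. The same use of random signs writes the sum as
$$\mathbb E\sum_{\mu,\nu}(\Xi_0)_{\mu\nu}(\Xi_1)_{\mu\nu}(\Xi_2)_{\mu\nu}(\Xi_3)_{\mu\nu}.$$
Here $\Xi_0$ is the matrix of the chosen edge, whose entries are $o(1)$ by (3). The other three matrices have bounded operator norm. So the entries of $\Xi_1$ are bounded, and $\Xi_2,\Xi_3$ have Frobenius norm $O(\sqrt M)$. The sum is therefore $o(M)$.

By inclusion–exclusion, an injective sum is a fixed combination of unrestricted sums in which some row vertices are identified. Identification preserves connectedness and even degrees. Applied to a negligible diagram, it gives either a negligible diagram or a loop, and a loop makes the sum zero. ∎

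In particular, $Q_3=O(1)$ for fixed polynomials.

### 3. Surviving diagrams

Consider a diagram of $Q_1$ or $Q_2$ that is not negligible, and contract each equivalence class to a point. The resulting graph is loopless and has even degrees. No two of its vertices are joined by three edge-disjoint paths. It is therefore a *cactus*: each edge lies on exactly one cycle. Each color forms a union of cycles, so every cycle has a single color.

Call the vertex of a cycle nearest to the root its *top*. Every class other than that of the root lies on exactly one cycle of which it is not the top, its *parent cycle*. A walk changes color, and hence cycle, at every step. By induction, each step goes from the top of a cycle to another vertex of that cycle. In particular, no walk returns to a class. We draw three consequences.

1. *Every class contains a row vertex.* Otherwise the class has degree at least four, so it is the top of a cycle. A neighboring class on that cycle contains a row vertex. That vertex must be reached by a step from the top, but steps join only row vertices. It follows that every vertex of a cycle other than its top is joined to the top by a step. All cycles thus have length two or three.

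2. *Every class contains only one row vertex.* For the class of the root this holds because walks do not return. Let another class have a parent cycle of color $l$. Every other cycle through it carries a step leaving it, and so has color $\bar l$. The class therefore has exactly two edges of color $l$. Each row vertex in it has positive even degree in that color, so there is only one.

3. *There are no column vertices.* The edges of a column vertex could lie only on two-edge cycles of one color with top at its class. Each such cycle also carries a step leaving the class. At most two steps of one color leave a class, because at most two walks start with each color, and walks that meet away from the root start with the same color. A column vertex, however, has at least four edges.

The diagram is therefore itself a cactus, and the walks with different initial colors meet only at the root. Where a walk is alone, each of its steps is doubled by a covariance edge. Two walks that have stayed together can continue in three ways:

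- (i) They take the same step.
- (ii) They separate along a triangle, which is closed by a covariance edge.
- (iii) They separate along two steps, each doubled by a covariance edge.

After separating, they do not meet again.

For these diagrams, injectivity can be dropped at a cost of $o(M)$. To see this, identify some vertices. If the result is loopless and not negligible, the argument above shows that it is a cactus. The original cycles have length at most three, so they remain cycles. The numbers of edges and of cycles are then unchanged. Hence the number of vertices is unchanged, and nothing was identified.

It remains to find the coefficients. Let $\phi$ be the product of the polynomials of one color at a vertex, and let $g$ be a standard Gaussian variable. Summing over the pairings internal to that vertex gives
$$\mathbb E\phi(g),\qquad \mathbb E\,g\phi(g),\qquad \mathbb E(g^2-1)\phi(g),$$
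when the vertex has zero, one or two covariance edges of that color, respectively. In these three cases $\phi$ is a product of an even number (at most four) of polynomials, of one polynomial, and of two polynomials. As all $P_j$ approach $\operatorname{sgn}$ in the Gaussian $L^4$ norm, the three coefficients tend to $1$, $\sqrt{2/\pi}$ and $0$.

We evaluate the sums with these limiting coefficients. A step of a single walk from $\mu$ to $\nu$ contributes
$$\frac{\pi c_l^\mu}{2\rho m}\cdot\frac2\pi\cdot\rho m\,(A_l)^2_{\mu\nu}=c_l^\mu(T_l)_{\mu\nu}.$$
By (C1), a single walk starting at $\mu$ with color $l$ sums to $w_l^\mu$. The value obtained for $Q_1$ is thus $(1-\rho)m\,w_1\cdot w_2/M$.

For two walks, case (i) has $\mathbb E(bZ)^2=\rho$ and gives the first term of (C3). Case (ii) gives the second term. Case (iii) has limiting coefficient zero. Two walks that end together give $v^{(0)}$. The value obtained for $Q_2$ is thus $v_1^{(k)}\cdot v_2^{(k)}/M$.

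The number of surviving diagrams, and the $O(M)$ bounds on their sums, do not depend on the polynomials. Therefore, if all $P_j$ are close enough to $\operatorname{sgn}$, both $Q_1$ and $Q_2$ are within $\eta/2$ of these values for all large $M$.

### 4. Choice of the polynomials

Odd polynomials approximate $\operatorname{sgn}$ arbitrarily well in the Gaussian $L^4$ norm. By (3), the fields $u_l^\mu$ are asymptotically standard Gaussian, uniformly in $\mu$. They also have uniformly sub-Gaussian tails. Hence $\limsup\|\tau_l-P_0(u_l)\|_4$ and $\limsup\|Y-\tilde Y_j\|_4$ can be made arbitrarily small.

From (C2),
$$\|f_l^{(j+1)}-\tilde f_l^{(j+1)}\|_2\le\frac{\pi L^2}{2\rho m}\Big(\|f_{\bar l}^{(j)}-\tilde f_{\bar l}^{(j)}\|_2+\|Y-\tilde Y_{j+1}\|_4\,\|\tilde f_{\bar l}^{(j)}\|_4\Big).$$
By the bound on $Q_3$, the last norm is bounded by a constant that does not involve $P_{j+1},\dots,P_{k+1}$. Choosing $P_0,\dots,P_k$ in this order, we can therefore make $\limsup\|f_l^{(k)}-\tilde f_l^{(k)}\|_2$ arbitrarily small. The norms $\|f_l^{(k)}\|_2$ are bounded for fixed $k$ and $\epsilon$, so we can ensure $\|F-\tilde F\|_1\le\eta$ for large $M$.

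Finally, choose $P_{k+1}$ so that $\|Y-\tilde Y_{k+1}\|_2\|\tilde F\|_2\le\eta/2$ for large $M$. Each polynomial can also be taken as close to $\operatorname{sgn}$ as the preceding subsection requires. The values found there for $Q_1$ and $Q_2$ now give Lemma 6. ∎

## REFERENCES

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley, 1991).

[2] T. Murayama and M. Okada, J. Phys. A **36**, 11123 (2003).

[3] T. Hosaka, Y. Kabashima, and H. Nishimori, Phys. Rev. E **66**, 066126 (2002).

[4] K. Mimura and M. Okada, *Statistical mechanics of lossy compression using multilayer perceptrons*, arXiv:cond-mat/0508598.

[5] F. Cousseau, K. Mimura, T. Omori, and M. Okada, *Statistical mechanics of lossy compression for non-monotonic multilayer perceptrons*, arXiv:0807.4009.

[6] M. Rupf and J. L. Massey, IEEE Trans. Inf. Theory **40**, 1261 (1994).

[7] T. Shinzato and Y. Kabashima, J. Phys. A **41**, 324013 (2008).

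[8] B. Aubin, W. Perkins, and L. Zdeborová, J. Phys. A **52**, 294003 (2019).

[9] S. Kudekar and R. Urbanke, *Lower bounds on the rate-distortion function of individual LDGM codes*, arXiv:0804.1697.

[10] H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).

[11] F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová, and P. Zhang, Proc. Natl. Acad. Sci. USA **110**, 20935 (2013).

[12] N. Alon, S. Hoory, and N. Linial, Graphs Combin. **18**, 53 (2002).

[13] J. A. Mingo and R. Speicher, J. Funct. Anal. **262**, 2272 (2012).

[14] G. Cébron, A. Dahlqvist, and C. Male, arXiv:1601.00168.

[15] R. Dudeja, Y. M. Lu, and S. Sen, Ann. Probab. **51**, 1616 (2023).

[16] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[17] M. L. Eaton, *Group Invariance Applications in Statistics* (Institute of Mathematical Statistics, 1989), Chap. 7.
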